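# Penalized maximum likelihood with $l^1$ penalty is soft thresholding to first order

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the density estimator that maximizes the log-likelihood minus a weighted $l^1$ norm of the wavelet coefficients of the log-density, with no constraint. We show that it is local. On a ball where the density is bounded above and below, it is as smooth as the true density and satisfies a pointwise oracle inequality, although the law may be singular elsewhere. Moreover it coincides to first order with the soft-thresholded wavelet estimator. Under Hölder smoothness $s\ne1$, their difference has exactly the size of the optimal error for smoothness $s+\min(s,1)$. Adaptation follows at a point, in supremum norm and in $L^r$ norms over Besov balls, in any dimension and with no minimal smoothness.

*Key words:* Density estimation, Penalized likelihood, Soft thresholding, Spatial adaptation, Interior regularity

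## 1 Introduction and Notations

Let $X_1,\dots,X_n$ be independent with law $P$ on $\mathcal X=[0,1]^d$, and let $P_n$ be their empirical measure. A wavelet basis $(\psi_\lambda)$, a cut-off level $j_1$ and positive weights $w_\lambda$ lead to two estimators of the density. The first is $\hat f=e^{\hat\gamma-b(\hat\gamma)}$, where $b(\gamma)=\log\int e^\gamma$ and

$$\hat\gamma=\arg\max_{\gamma=\sum_{|\lambda|<j_1}\beta_\lambda\psi_\lambda}\Big(P_n\gamma-b(\gamma)-\sum_{|\lambda|<j_1}w_\lambda|\beta_\lambda|\Big).\tag{1}$$

The second is

$$\tilde f=1+\sum_{|\lambda|<j_1}\operatorname{sign}(Y_\lambda)(|Y_\lambda|-w_\lambda)_+\psi_\lambda,\qquad Y_\lambda=P_n\psi_\lambda.\tag{2}$$

Thresholded estimators such as (2) are nearly optimal for many losses at once, see [7], [8] and [11], but they may take negative values. The estimator (1) is always a density. It belongs to the line of work opened by Good and Gaskins [13] and continued, for log-densities, by Silverman [22], Stone [23], and Barron and Sheu [3]. The $l^1$ penalty was used in regression by Loubes and van de Geer [17] and by Sardy, Antoniadis and Tseng [21].

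Loubes [16] introduced (1) for $d=1$, with a prior bound on $\|\gamma\|_\infty$. He obtained the $L^2$ rate $(\log n/n)^{s/(2s+1)}$ over $B^s_{p\infty}$, $s>1/p$. He also remarked that (1) and (2), though given by different formulas, behave alike. We turn this remark into a pointwise comparison of the two estimators. The difficulty is that the exponential couples all the coefficients in (1), while comparing values of the criterion only controls an integrated loss.

The closest results we know are the following.

- Ivanoff, Picard and Rivoirard [15] prove Kullback–Leibler oracle inequalities for the Poisson analogue of (1), with empirical weights like ours.
- Antoniadis and Bigot [2] obtain positivity by thresholding first and projecting onto an exponential family afterwards.
- Hou, Zhao, Li and van der Laan [14] give pointwise and uniform results, up to logarithms, for univariate log-splines under a variation constraint. The order of smoothness is given, and assumptions are made on the selected knots.
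- Naulet [19] proves adaptation in supremum norm for a spike-and-slab posterior on the log-density, with an extra logarithm when $s\le1/2$.

None of these works shows that a penalized likelihood adapts locally, or identifies it with (2).

Our proof treats the optimality conditions of (1) as an elliptic equation. It borrows the Caccioppoli and Campanato iterations [10], the cut-off test functions of interior finite element estimates [20], and the idea of paralinearization [4]. Section 2 contains the results, Section 3 states the lemmas, and Section 4 gives all proofs.

We write $\ell=\log n/n$. Distances are taken in the maximum norm, $B(x,\rho)$ is the closed ball in $\mathcal X$, and $\operatorname{av}_B$ is the Lebesgue average over $B$. Constants $C$ may change from line to line.

## 2 Main results

Fix $N\ge2$ and let $\Pi$ be the polynomials of degree less than $N$. Take a tensor-product wavelet basis of Cohen, Daubechies and Vial [6] that is of class $C^N$ and reproduces $\Pi$. Replace its scaling functions by an orthonormal basis of their span containing $1$, and give the other members level $0$. The resulting basis $\{1\}\cup\{\psi_\lambda\}$ has the following properties, for some $j_0$ and $L\ge2^{j_0}$.

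* **(W1)** If $\lambda$ has level $|\lambda|=j$, then $\psi_\lambda$ is supported in a box $S_\lambda$ of diameter at most $L2^{-j}$, and $\|\partial^\alpha\psi_\lambda\|_\infty\le L2^{j(d/2+|\alpha|)}$ for $|\alpha|\le N$. A ball of radius $2^{-j}$ meets at most $L$ boxes of level $j$.
* **(W2)** $\psi_\lambda\perp\Pi$ for $|\lambda|\ge j_0$.
* **(W3)** If $1<u<\infty$ and $|c_\lambda|\le|\langle v,\psi_\lambda\rangle|$ for all $\lambda$, then $\|\sum c_\lambda\psi_\lambda\|_u\le C_u\|v\|_u$.

Property (W3) is the usual Calderón–Zygmund consequence of (W1), see [18].

We assume $1/\ell\le2^{j_1d}\le n^A$ for a fixed $A$. The two main choices of weights are

$$w_\lambda=c\sqrt\ell,\quad\text{with the smallest admissible } j_1,\tag{3}$$

as in [16], and

$$w_\lambda=c\,2^{|\lambda|d/2}\big(\sqrt{\ell P_n(S_\lambda)}+\ell\big).\tag{4}$$

Call a probability measure $P$ *compatible* if

$$w_\lambda\ge\max\big(2|Y_\lambda-P\psi_\lambda|,\ 2^{|\lambda|d/2}\ell\big)\qquad\text{for all }|\lambda|<j_1.\tag{5}$$

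The main theorem is deterministic. It applies to any weights and any compatible $P$, which need not be the law of the sample.

Fix $x\in\mathcal X$ and $0<\rho\le1$. Put $Q_j=B(x,L2^{-j})$, and let $j_\rho$ be the first level with $L2^{-j}\le\rho/8$. For $1<u\le2$, $0<t<N$ and $j\ge j_\rho$, we measure smoothness at $x$ by

$$\Omega_j(v)=\inf_{\pi\in\Pi}\big(\operatorname{av}_{Q_j}|v-\pi|^u\big)^{1/u},\qquad \omega_j(v)=2^{-(j-j_\rho)t}+\sum_{i=j_\rho}^j2^{-(j-i)t}\,\Omega_i(v).$$

The noise levels are

$$\sigma_j=2^{jd/2}\max\{w_\lambda:|\lambda|=j,\ S_\lambda\cap B(x,\rho/2)\neq\emptyset\},\qquad\sigma_*=\sum_{j<j_\rho}\sigma_j,$$

with $\sigma_j=\infty$ for $j\ge j_1$ and $\sigma_j=0$ for an empty level. Finally fix $0<\theta\le\min(u-1,\frac1{N-1})$ with $(1+\theta)t<N$.

**Theorem 1** *Let $\kappa\ge1$. There exist $M$ and $C$, depending only on the basis and on $A,u,t,\theta,\kappa$, with the following property. Let $n\geq 3$, let $P$ be compatible, and assume that for some $m>0$:*

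* **(H1)** *on $B(x,\rho)$, $P$ has a density with $m\le f_0\le\kappa m$, and $m\le\kappa2^{j_1d}\ell$;*
* **(H2)** *$\sigma_j\le\kappa(\sqrt{m2^{jd}\ell}+2^{jd}\ell)$ for $j_\rho\le j<j_1$;*
* **(H3)** *$m\rho^d\ge M\ell(\log n)^d$ and $\sigma_*\le m/M$.*

*Write $\omega_j=\omega_j(\log f_0)$. Then $m/C\le\hat f\le Cm$ on $B(x,\rho/4)$, and*

$$\Omega_j(\hat\gamma)\le C\omega_j\qquad\text{for all }j\ge j_\rho,\tag{6}$$

$$|\hat f(x)-\tilde f(x)|\le C\sigma_*+C\sum_{j\ge j_\rho}\min(\sigma_j,\,m\,\omega_j^{1+\theta}).\tag{7}$$

*If $x$ is a Lebesgue point of $f_0$, then also*

$$|\hat f(x)-f_0(x)|\le C\sigma_*+C\sum_{j\ge j_\rho}\min(\sigma_j,\,m\,\omega_j).\tag{8}$$

No continuity of $f_0$ is required, and the law outside the ball enters only through the weights in $\sigma_*$. Inequality (8) is the ideal trade-off between noise and bias at $x$. Inequality (7) is the same trade-off for a strictly smoother function.

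In the remaining theorems $P$ is the law of the sample and $n$ is large enough. We fix $c\ge c_1$ in (4) and $c\ge c_1\|f_0\|_\infty^{1/2}$ in (3), where $c_1$ depends only on the basis and $A$. Constants may depend on $c$ and on the parameters in the statement. Set

$$s'=s+\min(s,1).$$

**Theorem 2** *Let $0<s<N-1$, $0\le q<2d$ and $\kappa\ge1$, and use the weights (4). There are $M,C$ such that for every $P$, with probability at least $1-1/n$, the following holds for all balls $B=B(x,\rho)$ at once. Assume (H1), $nP(B)\ge M(\log n)^{d+1}$, and, for some $\pi\in\Pi$,*

$$|\log f_0(y)-\pi(y)|\le\kappa\Big(\frac{|y-x|}\rho\Big)^s\ \ (y\in B),\qquad P(B(x,\rho'))\le\kappa\Big(\frac{\rho'}\rho\Big)^qP(B)\ \ (\rho'\ge\rho).$$

*Then, with $\eta=\log n/(nP(B))$,*

$$\Big|\frac{\hat f(x)}{f_0(x)}-1\Big|\le C\eta^{\frac s{2s+d}},\qquad\text{and, if } s\neq1,\qquad\frac{|\hat f(x)-\tilde f(x)|}{f_0(x)}\le C\eta^{\frac{s'}{2s'+d}}.$$

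*For $\rho=1$ the same is true with the weights (3).*

For a fixed ball, the growth condition holds as soon as $\kappa\ge1/P(B)$. So $\hat f$ attains the adaptive pointwise rate, whose logarithm is unavoidable [5], even if $P$ has atoms or gaps elsewhere. Taking $\rho=1$ and all $x$ gives the optimal rate $\ell^{s/(2s+d)}$ in supremum norm, however small $s$ is.

Shrinking balls cover the neighbourhood of zeros and poles. For $f_0(y)\propto\|y-x_0\|_2^a$ with $|a|<d$, take $\rho=|x-x_0|/2$, and $2^{j_1}\ge n^{1/(d+a)}$ if $a<0$. The relative error then depends only on the expected number of observations in $B$.

The exponent $s'$ cannot be improved.

**Theorem 3** *Let $0<s<N-1$, $s\ne1$, and use (3) or (4). There is a sequence of densities, with logarithms bounded in $C^s(\mathcal X)$, for which $\|\hat f-\tilde f\|_\infty\ge C^{-1}\ell^{s'/(2s'+d)}$ with probability at least $1-1/n$.*

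We now turn to the spaces $B^s_{p\infty}$. Put

$$\|v\|_{s,p}=\sup_j2^{j(s+d/2-d/p)}\big\|(\langle v,\psi_\lambda\rangle)_{|\lambda|=j}\big\|_{l^p}.$$

Let $\mathcal F$ be the set of densities with $\|\log f_0\|_\infty\le H$ and $\|\log f_0\|_{s,p}\le H$. For the $L^r$ loss we take $1\le p\le r\le\infty$, since the case $p>r$ reduces to $p=r$ by inclusion. With $s_\infty=(s-d/p)_+$ and $\infty/\infty=1$, set

$$\nu=\min\Big(\frac s{2s+d},\ \frac{s_\infty+(s-s_\infty)p/r}{2s_\infty+d}\Big).\tag{9}$$

This is the minimax exponent for bounded Besov balls of densities, see [8] and [12].

**Theorem 4** *Let $0<s<N$ and $\nu>0$, and use (3) or (4). For $f_0\in\mathcal F$, with probability at least $1-1/n$, we have $\|\log\hat f\|_\infty\le C$ and*

$$\|\hat f-f_0\|_r+\|\log\hat f-\log f_0\|_r\le C\ell^{\nu},$$

*with an additional factor $(\log n)^{1/r}$ if $r=p(1+2s/d)$. If $s>d/p$ or $r<p(1+2s/d)$, then moreover $\|\hat f-\tilde f\|_r\le C\ell^{\nu'}$ for some $\nu'>\nu$.*

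Because the gain is polynomial, sharp bounds for thresholding pass to the likelihood. We use this to remove the logarithm left in [16]. The weights below follow the idea of false discovery rate thresholding [1].

Let level $j$ have $n_j$ elements, and let $|Y_j|_{(k)}$ be the $k$-th largest $|Y_\lambda|$ at this level. Put

$$\tau_{j,k}=\frac c{\sqrt n}\Big(\log\frac{en_j}k+\frac{\log n}k\Big)^{1/2}.$$

Let $\hat k_j$ be the largest $k\le n_j/2$ with $|Y_j|_{(2k)}\ge2\tau_{j,k}$, or $1$ if there is none.

**Theorem 5** *Modify (3) by setting $w_\lambda=2\tau_{j,\hat k_j}$ at the levels $j=|\lambda|$ with $2^{jd}\le n/\log^2n$. If $0<s<N$, $r<p(1+2s/d)$ and $f_0\in\mathcal F$, then with probability at least $1-1/n$,*

$$\|\hat f-f_0\|_r\le Cn^{-s/(2s+d)}.$$

**Remark 6** The bound on $\|\gamma\|_\infty$ imposed in [16] is a conclusion of Theorem 4. A sufficiently large constraint is therefore inactive. Existence of the maximizer, assumed in [16], always holds by Lemma 8.

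**Remark 7** We claim nothing at a point where the density vanishes. When $s\le d/p$ and $r\ge p(1+2s/d)$, we obtain the rate of $\hat f$ but do not claim that $\hat f-\tilde f$ is negligible.

## 3 Technical Lemmas

Let $\hat\beta_\lambda,\hat\alpha_\lambda,\tilde\alpha_\lambda$ be the coefficients of $\hat\gamma,\hat f,\tilde f$, and put $\alpha_\lambda=P\psi_\lambda$. Let $I_\lambda=[Y_\lambda-w_\lambda,Y_\lambda+w_\lambda]$ for $|\lambda|<j_1$, and $I_\lambda=\mathbb R$ otherwise. Note that $\tilde\alpha_\lambda$ is the point of $I_\lambda$ closest to $0$. Condition (10) below is familiar from maximum entropy estimation [9].

**Lemma 8** *The maximizer (1) exists, is unique, and satisfies*

$$\hat\alpha_\lambda\in I_\lambda,\qquad\hat\beta_\lambda(\hat\alpha_\lambda-y)\le0\quad\text{for all }y\in I_\lambda.\tag{10}$$

*If $P$ is compatible, then $\sum w_\lambda|\hat\beta_\lambda|\le C\log n$, $\|\log\hat f\|_\infty\le Cn$, and for $|\lambda|<j_1$,*

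$$|\hat\alpha_\lambda-\alpha_\lambda|\le2w_\lambda,\qquad\hat\beta_\lambda(\hat\alpha_\lambda-\alpha_\lambda)\le-\tfrac12w_\lambda|\hat\beta_\lambda|.\tag{11}$$

**Lemma 9** *Use (3) or (4). For large $n$, with probability at least $1-n^{-2}$, the law of the sample is compatible and $P_n(S_\lambda)+\ell\asymp P(S_\lambda)+\ell$ for all $|\lambda|<j_1$.*

The next two lemmas hold under the assumptions of Theorem 1, with $M$ large enough. Their constants do not depend on $M$. We normalize by setting

$$F=\hat f/m,\qquad\gamma=\log F,\qquad f=f_0/m,\qquad\gamma_0=\log f.$$

**Lemma 10** *There are integers $J_*\le J^+\le J_*+C$, with $2^{J_*d}\asymp m/\ell$, such that:*

*(i) $|\gamma|\le C$ on $B(x,\rho/4)$;*

*(ii) $\hat\beta_\lambda=0$ if $S_\lambda\subset B(x,\rho/4)$ and $|\lambda|\ge J^+$.*

**Lemma 11** *For each $\varepsilon>0$ there is $C_\varepsilon$ such that, if $M\ge M(\varepsilon)$, then for all $z\in B(x,\rho/8)$ and $a\in\mathbb R$,*

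$$|\gamma(z)-a|\le\varepsilon+C_\varepsilon\operatorname{av}_{B(z,C_\varepsilon2^{-J_*})}|\gamma_0-a|.$$

Write $\|v\|_{(j)}=(\operatorname{av}_{Q_j}|v|^u)^{1/u}$, and let $\pi_jv$ be the $L^2(Q_j)$ projection of $v$ onto $\Pi$. Equivalence of norms on $\Pi$ gives $\sup_{Q_j}|\pi_jv|\le C\operatorname{av}_{Q_j}|v|$, hence $\|v-\pi_jv\|_{(j)}\le C\Omega_j(v)$. For $1\le k<N$, set

$$D_{j,k}(v)=2^{-jk}\max_{|\alpha|=k}\sup_{Q_j}|\partial^\alpha\pi_jv|,\qquad\Phi_j(v)=\sum_{k=1}^{N-1}D_{j,k}(v)^{N/k}.$$

Let $\Psi_j(v)$ be the largest product $D_{j,k_1}(v)\cdots D_{j,k_l}(v)$ with $1\le k_i<N$ and $\sum k_i=N$. Clearly $\Psi_j\le\Phi_j$.

**Lemma 12** *Let $v$ and $v_0$ be bounded on $Q_{j_\rho}$, and let $G$ be smooth. The following hold for $j\ge j_\rho$, with constants depending on the bounds and on $G$.*

*(i) Put $g=v-\pi_jv$ and $a=e^{\pi_jv(x)}$. On $Q_j$ we have $e^v=av+\varrho+\pi'$, where $\pi'\in\Pi$ and*

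$$|\varrho|\le C\big(\Psi_j(v)+D_{j,1}(v)|g|+g^2\big).$$

*Also $\Omega_j(G\circ v)\le C(\Omega_j(v)+\Phi_j(v))$.*

*(ii) $D_{j+i,k}(v)\le2^{-ik}D_{j,k}(v)+C2^{id}\Omega_j(v)$ for $i\ge1$.*

*(iii) If $\Omega_i(v)\le C\omega_i(v_0)$ for all $i\ge j_\rho$, then*

$$D_{j,k}(v)\le C\sum_{i=j_\rho}^j2^{-(j-i)k}\omega_i(v_0),\qquad\Phi_j(v)\le C\omega_j(v_0)^{1+\theta}.$$

*In particular $\Omega_j(G\circ v)\le C\omega_j(v)$.*

**Lemma 13** *Let $0<p\le r\le\infty$, $r\ge1$ and $0\le s_\infty\le s$, and suppose that $\nu$, defined by (9), is positive. If $g_j\ge0$, $\|g_j\|_p\le2^{-js}$ and $\|g_j\|_\infty\le2^{-js_\infty}$, then*

$$\Big\|\sum_{j\geq 0}\min(\sqrt{2^{jd}\ell},\,g_j)\Big\|_r\le C\ell^\nu,$$

*with an additional factor $(\log n)^{1/r}$ if $r=p(1+2s/d)$.*

## 4 Appendix

**Proof of Lemma 8:**

Write $W=\sum w_\lambda|\beta_\lambda|$. The Lipschitz constant of $\gamma=\sum\beta_\lambda\psi_\lambda$ is at most $\Lambda W$ for some finite $\Lambda$. Integrating near a maximum point gives $b(\gamma)\ge\max\gamma-1-d\log(1+\Lambda W)$. So the criterion is at most

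$$1+d\log(1+\Lambda W)-W.$$

It is also strictly concave, hence has a unique maximizer.

The optimality conditions are $|Y_\lambda-\hat\alpha_\lambda|\le w_\lambda$, and $Y_\lambda-\hat\alpha_\lambda=w_\lambda\operatorname{sign}\hat\beta_\lambda$ when $\hat\beta_\lambda\ne0$. They give (10) and (11).

Under (5) we may take $\Lambda\le Cn^{A+1}$, and $\|\gamma\|_\infty\le LW/\ell$. The criterion vanishes at $0$, so $W\le C\log n$ at the maximizer. Finally $|b(\hat\gamma)|\le\|\hat\gamma\|_\infty$. ∎

**Proof of Lemma 9:**

Apply Bernstein's inequality to $v=1_{S_\lambda}$ and to $v=L^{-1}2^{-|\lambda|d/2}\psi_\lambda$. With probability at least $1-n^{-2}$, all these $O(n^A)$ functions satisfy

$$|(P_n-P)v|\le C\big(\sqrt{\ell P(S_\lambda)}+\ell\big).$$

The first choice gives the comparison of masses, and the second then gives (5). For (3), use $P(S_\lambda)\le C\|f_0\|_\infty2^{-|\lambda|d}$ and $2^{|\lambda|d}\ell\le1$. ∎

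**Two tools for Lemmas 10 and 11:**

*Test functions.* Let $K_J$ be the orthogonal projection onto $V_J=\operatorname{span}\{1,\psi_\lambda:|\lambda|<J\}$. By (W1), the derivatives of order $k\le N$ of its kernel are bounded by $C2^{J(d+k)}$. The kernel vanishes at distance greater than $L2^{-J}$ from the diagonal, since $I-K_J$ involves only levels $\ge J$.

For $R\ge3L$ and $z\in\mathcal X$, put

$$h=R2^{-J},\qquad U_z=B(z,h),\qquad U_z^*=B(z,3h),\qquad\chi(y)=\min\big(1,(2-|y-z|/h)_+\big).$$

Choose points $x_\lambda\in S_\lambda$. For a finite expansion $v$ with coefficients $v_\lambda$, define

$$Tv=K_J(\chi K_Jv)+\sum_{|\lambda|\ge J}\chi(x_\lambda)v_\lambda\psi_\lambda.$$

This function is supported in $U_z^*$, and

$$(Tv-\chi v)(y)=\int K_J(y,y')(\chi(y')-\chi(y))K_Jv(y')\,dy'+\sum_{|\lambda|\ge J}(\chi(x_\lambda)-\chi(y))v_\lambda\psi_\lambda(y).$$

Since $\chi$ is $1/h$-Lipschitz,

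$$|Tv-\chi v|(y)\le\frac CR\Big(2^{Jd}\int_{B(y,2L2^{-J})\cap U_z^*}|v|+\sum_{|\lambda|\ge J,\ S_\lambda\subset U_z^*}2^{J-|\lambda|}|v_\lambda\psi_\lambda(y)|\Big).\tag{12}$$

Bounded overlap at each level and summation of $2^{J-j}$ then give

$$\|Tv-\chi v\|_2\le\frac CR\|v\|_{L^2(U_z^*)}.\tag{13}$$

The constants in (12) and (13) do not depend on $R$ or $J$.

*Iteration.* Suppose a finite positive measure $\mu$ satisfies $\mu(U_z)\le a+\frac123^{-d}\mu(U_z^*)$ for all $z\in B(z_0,2kh)$. Each $U_z^*$ is covered by $3^d$ balls $U_{z'}$ with $z'\in B(z,2h)$. By induction,

$$\mu(U_{z_0})\le2a+2^{-k}\sup_{z\in B(z_0,2kh)}\mu(U_z).\tag{14}$$

**Proof of Lemma 10:**

Let $J_*$ be the largest integer with $2^{J_*d}\ell\le c_0m$, where $c_0\le1/\kappa$. By (H1), $J_*\le j_1$. For $J\le J_*$ put

$$\Delta_J=m^{-1}\sum_{|\lambda|<J}(\hat\alpha_\lambda-\alpha_\lambda)\psi_\lambda.$$

By (11), (H2) and (H3),

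$$|\Delta_J|\le C/M+C(2^{Jd}\ell/m)^{1/2}\qquad\text{on }B(x,\rho/2).\tag{15}$$

Fix $c_0$ small and take $M$ large, so that this bound is at most $1/2$.

The signed measure $(F-\Delta_J)\,dy-dP/m$ annihilates $V_J$. Hence, if $U_z^*\subset B(x,\rho/2)$, then $\int T1\,(F-f-\Delta_J)=0$. For the same reason, (11) gives, for every $\phi\in V_J$,

$$\int T(\gamma-\phi)\,(F-f-\Delta_J)\le-\frac1{2m}\sum_{J\le|\lambda|<j_1}\chi(x_\lambda)w_\lambda|\hat\beta_\lambda|.\tag{16}$$

In the rest of this proof $J=J_*$ and $g=f+\Delta_J$. Thus $1/2\le g\le\kappa+1$ on $B(x,\rho/2)$.

We apply (14) twice, with $a=Ch^d\ge n^{-A}$. Since $\ell\le m\le\kappa n^A$, Lemma 8 shows that both measures used have total mass at most $Cn$. So $k=O(\log n)$ steps make the last term of (14) smaller than $a$. By (H3), $\rho2^J\ge M^{1/d}\log n/C$. Hence all the balls involved stay within distance $\rho/100$ of the starting point when $M$ is large.

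*Local mass.* By (12), $|T1-\chi|\le C/R$. Since $\int T1\,F=\int T1\,g$,

$$\int_{U_z}F\le Ch^d+\frac CR\int_{U_z^*}F.$$

Fix $R$ large and apply (14). This gives

$$\int_{B(z,2L2^{-J})}(F+g)\le C2^{-Jd}\qquad\text{for }z\in B(x,\rho/3).\tag{17}$$

If $|\lambda|=j\in[J,j_1)$ and $S_\lambda\subset B(x,\rho/3)$, then (17) and (5) yield

$$\int|\psi_\lambda|(F+g)\le C2^{jd/2}2^{-Jd}\le C2^{jd/2}\ell/m\le Cw_\lambda/m.\tag{18}$$

*Local size of $\gamma$.* We now let $R$ vary again, and define

$$\mu=|\gamma|\,dy+m^{-1}\sum_{J\le|\lambda|<j_1}w_\lambda|\hat\beta_\lambda|\,\delta_{x_\lambda}.$$

For $U_z^*\subset B(x,\rho/3)$, inequalities (12), (17), (18) and Fubini's theorem give

$$\int|T\gamma-\chi\gamma|(F+g)\le\frac CR\,\mu(U_z^*).$$

The bounds on $g$ imply $\gamma(e^\gamma-g)\ge|\gamma|/4-C$. So (16) with $\phi=0$ gives

$$\mu(U_z)\le Ch^d+\frac CR\,\mu(U_z^*).$$

Fix $R$ large. By (14), $\mu(U_z)\le C2^{-Jd}$ for $z\in B(x,\rho/4)$. Since $2^{|\lambda|d/2}\le w_\lambda/\ell\le C2^{Jd}w_\lambda/m$, we obtain

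$$|\gamma(z)|\le|K_J\gamma(z)|+\sum_{|\lambda|\ge J}|\hat\beta_\lambda\psi_\lambda(z)|\le C2^{Jd}\mu(U_z)\le C.$$

This proves (i).

Now let $\hat\beta_\lambda\ne0$, $|\lambda|=j$ and $S_\lambda\subset B(x,\rho/4)$. By (5), (11) and (i),

$$2^{jd/2}\ell\le w_\lambda\le2|\hat\alpha_\lambda-\alpha_\lambda|\le Cm2^{-jd/2}.$$

Hence $j\le J_*+C$, which is (ii). ∎

**Proof of Lemma 11:**

We may assume $a\in[0,\log\kappa]$. Indeed, if $a'$ is the projection of $a$ onto this interval, then $|\gamma_0-a|=|\gamma_0-a'|+|a-a'|$.

Take $J=J_*-b$ with $b\ge1$, put $\delta=2^{-bd/2}$, and let $M$ be large in terms of $b$. Then (15) gives $|\Delta_J|\le C\delta$. All balls below lie in $B(x,\rho/5)$, where $\gamma$ and $K_J\gamma$ are bounded. The constants $C$ do not depend on $b$.

Suppose that $\phi\in V_J$ is bounded by $C$ on $U_y^*$, that $v=\gamma-\phi$, and that $\int Tv\,(e^\gamma-e^\phi+\xi)\le0$ for some function $\xi$. Here $T$ is centred at $y$. On $U_y^*$ we have $v(e^\gamma-e^\phi)\ge v^2/C$ and $|e^\gamma-e^\phi|\le C|v|$. So (13) and Young's inequality give

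$$\int_{U_y}v^2\le\frac CR\int_{U_y^*}v^2+CR\int_{U_y^*}\xi^2.\tag{19}$$

Fix $R$, independently of $b$, so that (14) applies. Take $k=2bd$, so that $2^{-k}=\delta^4$, and set

$$E=2^{Jd}\int_{B(z,(4k+6)h)}|f-e^a|.$$

Assume first that $E\le\delta^4$.

*Low frequencies.* By (16), inequality (19) holds with $\phi=a$ and $\xi=e^a-f-\Delta_J$. Then (14) gives $2^{Jd}\int_{U_y}(\gamma-a)^2\le C\delta^2$ for $y\in B(z,(2k+3)h)$. Therefore $|K_J\gamma-a|\le C\delta$ on that ball.

*High frequencies.* Take $\phi=K_J\gamma$. Now $Tv\perp V_J$, so $\Delta_J$ may be replaced in (16) by $e^a(\phi-a)\in V_J$. Thus (19) holds with

$$\xi=e^\phi-e^a(\phi-a)-f,\qquad|\xi|\le|e^a-f|+C\delta^2\quad\text{on }B(z,(2k+3)h).$$

Now (14) gives $2^{Jd}\int_{U_z}v^2\le C\delta^4$. By Lemma 10(ii), $v(z)=K_{J^+}v(z)$. Hence

$$|v(z)|\le C2^{J_*d/2}\|v\|_{L^2(U_z)}\le C\delta^{-1}\delta^2.$$

The two bounds give $|\gamma(z)-a|\le C\delta$.

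If $E>\delta^4$, we use $|\gamma(z)-a|\le C$. In both cases $|\gamma(z)-a|\le C\delta+C\delta^{-4}E$. Choose $b$ with $C\delta\le\varepsilon$, and note that $|f-e^a|\le\kappa|\gamma_0-a|$. ∎

**Proof of Lemma 12:**

(i) Write $\pi=\pi_jv$. By Faà di Bruno's formula, the derivatives of order $N$ of $G\circ\pi$ are bounded on $Q_j$ by $C2^{jN}\Psi_j(v)$. So $G\circ\pi$ is within $C\Psi_j(v)$ of its Taylor polynomial at $x$. Since $|G\circ v-G\circ\pi|\le C|g|$, the bound on $\Omega_j(G\circ v)$ follows.

For $G=\exp$, call this Taylor polynomial $\pi''$. Take $\pi'=\pi''-a\pi$ and

$$\varrho=(e^\pi-\pi'')+(e^\pi-a)g+e^\pi(e^g-1-g).$$

(ii) The polynomial $\pi_{j+i}v-\pi_jv=\pi_{j+i}(v-\pi_jv)$ is bounded on $Q_{j+i}$ by $C2^{id}\Omega_j(v)$. Its rescaled derivatives obey the same bound, by equivalence of norms on $\Pi$.

(iii) The first bound follows by iterating (ii) with $i=1$, since $\omega_{j_\rho}\ge1$. Next let $q_k=(1+\theta)k/N\le1$. For $i\le j$ we have $\omega_i\le C$ and $\omega_i\le2^{(j-i)t}\omega_j$, so

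$$\omega_i\le C2^{(j-i)tq_k}\omega_j^{q_k}.$$

As $tq_k<k$, summation gives $D_{j,k}(v)\le C\omega_j(v_0)^{q_k}$, and hence the bound on $\Phi_j$. For the last assertion take $v_0=v$ and use (i). ∎

**Proof of Theorem 1:**

The bounds on $\hat f$ are Lemma 10(i). Write $\Omega_j,\Phi_j,\Psi_j,D_{j,k}$ for the quantities attached to $\gamma$, and $\Omega_j^0,\Phi_j^0$ for those attached to $\gamma_0$. Let $a,g,\varrho$ be given by Lemma 12(i) for $v=\gamma$ on $Q_j$. Then $a\ge1/C$, and by (W2),

$$\hat\alpha_\lambda/m=a\hat\beta_\lambda+\langle\varrho,\psi_\lambda\rangle\qquad\text{if }S_\lambda\subset Q_j,\ |\lambda|\ge j.\tag{20}$$

*Step 1: passing to a smaller scale.* Since $\alpha_\lambda\in I_\lambda$, (10) and (20) imply

$$a|\hat\beta_\lambda|\le|\langle(f-\pi_jf-\varrho)1_{Q_j},\psi_\lambda\rangle|$$

for these $\lambda$. Let $v_1$ be the sum of the $\hat\beta_\lambda\psi_\lambda$ with $|\lambda|>j$ and $S_\lambda\cap Q_{j+1}\ne\emptyset$. All these supports lie in $Q_j$, so (W3) gives

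$$\|v_1\|_{(j)}\le C(\Omega_j(f)+\|\varrho\|_{(j)}).$$

On $Q_{j+1}$ we have $\gamma=\pi_j\gamma+K_{j+1}(g1_{Q_j})+v_1$. The derivatives of order $N$ of the middle term are at most $C2^{jN}\Omega_j$. Hence, for $i\ge1$,

$$\Omega_{j+i}\le C2^{-iN}\Omega_j+C2^{id}\|v_1\|_{(j)}.\tag{21}$$

Put $Z_j=\Omega_j^{N/(N-1)}+\|g^2\|_{(j)}$ and $\bar\Phi_j=\Phi_j+\Phi_j^0$. Young's inequality gives $D_{j,1}\Omega_j\le\Phi_j+\Omega_j^{N/(N-1)}$. So (21) and Lemma 12(i), (ii) yield

$$\begin{aligned}\Omega_{j+i}&\le C_12^{-iN}\Omega_j+C(i)\,(\bar\Phi_j+Z_j+\Omega_j^0),\\ \bar\Phi_{j+i}&\le C_12^{-iN}\bar\Phi_j+C(i)\,(Z_j+\Omega_j^0),\end{aligned}\tag{22}$$

where $C_1$ does not depend on $i$.

*Step 2: the nonlinear term.* Let $0<\varepsilon<1$ and $j_\rho<j\le J^-:=J_*-b_\varepsilon$, with $b_\varepsilon$ a large integer. The polynomial $\pi^0=\pi_{j-1}\gamma_0$ is $C2^j$-Lipschitz on $Q_{j-1}$. Apply Lemma 11 at $z\in Q_j$ with the constant $\pi^0(z)$. For $b_\varepsilon$ large the averaging ball lies in $Q_{j-1}$, and

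$$|\gamma(z)-\pi^0(z)|\le2\varepsilon+C_\varepsilon\operatorname{av}_{B(z,C_\varepsilon2^{-J_*})}|\gamma_0-\pi^0|.$$

Averaging is bounded on $L^u$, and $g=(I-\pi_j)(\gamma-\pi^0)$. We can therefore write

$$g=g'+g'',\qquad|g'|\le C\varepsilon,\qquad\|g''\|_{(j)}\le C_\varepsilon\Omega_{j-1}^0.$$

As $g$ is bounded, $g^2\le C\varepsilon|g|+C|g''|$. Moreover $\Omega_j\le C$, and either $\Omega_j\le2C\varepsilon$ or $\Omega_j\le2C_\varepsilon\Omega_{j-1}^0$. In both cases

$$Z_j\le C\varepsilon^{1/N}\Omega_j+C_\varepsilon\Omega_{j-1}^0.\tag{23}$$

*Step 3: proof of (6).* Choose $i$ with $C_12^{-iN}\le\frac122^{-it}$. Then choose $\Lambda$ with $C(i)\le\frac\Lambda22^{-it}$, and set $E_j=\Omega_j+\Lambda\bar\Phi_j$. By (22),

$$E_{j+i}\le2^{-it}\big(\tfrac12\Omega_j+\Lambda\bar\Phi_j\big)+(1+\Lambda)C(i)(Z_j+\Omega_j^0).$$

Next choose $\varepsilon$ so small that the first term of (23) contributes at most $\frac122^{-it}\Omega_j$. Finally choose $M$ so large that Lemma 11 applies and $J^->j_\rho$. Using $\Omega_j^0\le C\Omega_{j-1}^0$, we get

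$$E_{j+i}\le2^{-it}E_j+C\Omega_{j-1}^0,\qquad j_\rho<j\le J^-.$$

Since every $E_j$ is bounded, iteration gives $\Omega_j\le C\omega_j$ for $j_\rho\le j\le J^-$.

For $J^-\le j\le J^+$ we have $\Omega_j\le C\Omega_{J^-}$, because $J^+-J^-$ is bounded. At $j=J^+$, Lemma 10(ii) gives $v_1=0$ in (21). So for all $j\ge J^-$,

$$\Omega_j\le C2^{-(j-J^-)N}\omega_{J^-}\le C\omega_j.$$

This proves (6), since $\gamma-\hat\gamma$ is constant.

*Step 4: proof of (7).* Let $|\lambda|=j\ge j_\rho$ and $x\in S_\lambda$, so that $S_\lambda\subset Q_j$. Put $R_\lambda=m\langle\varrho,\psi_\lambda\rangle$. By (10) and (20),

$$(\hat\alpha_\lambda-R_\lambda)(\hat\alpha_\lambda-y)\le0\qquad\text{for all }y\in I_\lambda.$$

Thus $\hat\alpha_\lambda$ is the projection of $R_\lambda$ onto $I_\lambda$, whereas $\tilde\alpha_\lambda$ is the projection of $0$. Their distance is at most $|R_\lambda|$. At every level it is also at most the length of $I_\lambda$.

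We have $|R_\lambda\psi_\lambda(x)|\le Cm\operatorname{av}_{Q_j}|\varrho|$, and $g^2\le C|g|^u$. Summing the expansion of the continuous function $\hat f-\tilde f$ at $x$ gives

$$|\hat f(x)-\tilde f(x)|\le C\sigma_*+C\sum_{j\ge j_\rho}\min\big(\sigma_j,\ m(\Psi_j+D_{j,1}\Omega_j+\Omega_j^u)\big).\tag{24}$$

By (6) and Lemma 12(iii),

$$\Psi_j+D_{j,1}\Omega_j+\Omega_j^u\le2\Phi_j+\Omega_j^{N/(N-1)}+\Omega_j^u\le C\omega_j^{1+\theta}.$$

This is (7).

*Step 5: proof of (8).* For $x\in S_\lambda$ and $|\lambda|=j\ge j_\rho$, (W2) gives

$$2^{jd/2}|\langle v,\psi_\lambda\rangle|\le C\Omega_j(v).\tag{25}$$

By Lemma 12(iii), $2^{jd/2}|\alpha_\lambda|\le Cm\omega_j$. As $\alpha_\lambda\in I_\lambda$, the error $|\tilde\alpha_\lambda-\alpha_\lambda|$ is at most $|\alpha_\lambda|$ and at most the length of $I_\lambda$. The bounds on the kernel of $K_J$ show that the expansion of $P$ converges to $f_0(x)$ at a Lebesgue point. Hence $\tilde f$ satisfies (8). By (7) and $\omega_j\le C$, so does $\hat f$. ∎

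**Proof of Theorem 2:**

Work on the event of Lemma 9, with $u=2$ and $s<t<N$. We have $P(B)\asymp m\rho^d$, and $x$ is a Lebesgue point.

For $j\ge j_\rho$, the boxes defining $\sigma_j$ lie in $B$. So (H2) holds after enlarging $\kappa$. For $j<j_\rho$ they lie in $B(x,8L2^{-j})$. Since $q<2d$,

$$\sigma_*\le C\sum_{j<j_\rho}2^{jd}\big((2^j\rho)^{-q/2}\sqrt{\ell P(B)}+\ell\big)\le Cm\sqrt\eta.$$

Thus (H3) holds for large $M$. With $\rho=1$ and the weights (3), these bounds are immediate.

Write $j=j_\rho+i$. Then $\omega_j\le C2^{-is}$. As long as $\eta2^{id}$ is below a small constant, we have $j<j_1$ and $\sigma_j\le Cm(\eta2^{id})^{1/2}$. Splitting the sum in (8) at $2^i\asymp\eta^{-1/(2s+d)}$ proves the first claim.

For the second, Lemma 12(iii) gives $D_{j,k}\le C2^{-i\min(k,s)}$, with an additional factor $i+1$ when $k=s$. As $s\ne1$,

$$D_{j,1}\Omega_j+\Omega_j^2\le C2^{-is'}.$$

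A product in $\Psi_j$ has at least two factors, and its exponent is $\sum_l\min(k_l,s)$. There are three cases.

- If all $k_l<s$, the exponent is $N>s'$.
- If some $k_l>s$ and none equals $s$, it is at least $s+\min(1,s)=s'$.
- If some $k_l=s$, then $s\ge2$ and $N-s\ge2$. The exponent is at least $s+2$, which absorbs the powers of $i+1$.

Hence $\Psi_j\le C2^{-is'}$. Split the sum in (24) at $2^i\asymp\eta^{-1/(2s'+d)}$ to conclude. ∎

**Proof of Theorem 3:**

Choose $h=2^{-j}$ with $h^{s'+d/2}\asymp\sqrt\ell$, so that $h^{s'}\asymp\ell^{s'/(2s'+d)}$. Let $z$ be the centre of $\mathcal X$, let $\psi$ be an interior mother wavelet, and put $\phi(y)=\psi((y-z)/h)$. Take

$$f_0=f_*+h^s\phi,\qquad f_*(y)=\begin{cases}1&\text{if }s<1,\\ \frac12+y_1&\text{if }s>1.\end{cases}$$

For large $n$ these are densities with logarithms bounded in $C^s$.

On the event of Lemma 9, $w_\lambda\asymp\sqrt\ell$ up to level $j+O(1)$, and $\tilde\alpha_\lambda=0$ whenever $\alpha_\lambda=0$. Hence $\tilde f=\tilde f_*+a_nh^s\phi$, where $a_n\to1$ and $\tilde f_*\to f_*$ in $C^N$. If $s<1$, then $\tilde f_*=1$. Taylor's formula gives, uniformly,

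$$\log\tilde f(y)=\log\tilde f_*(y)+a_n'\phi(y)+h^{s'}G\big((y-z)/h\big)+o(h^{s'}).$$

Here $a_n'$ is a scalar, $G=-\psi^2/2$ if $s<1$, and $G(y)=-y_1\psi(y)$ if $s>1$.

In neither case is $G$ a multiple of $\psi$. So it has a nonzero coefficient on another element of the wavelet basis of $L^2(\mathbb R^d)$. Rescaling that element gives an interior wavelet $\psi_\lambda\perp\phi$ of level $j+O(1)$, with $\alpha_\lambda=\tilde\alpha_\lambda=0$. The term $\log\tilde f_*$ contributes $O(h^{N+d/2})$ to its coefficient, and $N>s'$. Therefore

$$|\langle\log\tilde f,\psi_\lambda\rangle|\ge h^{s'+d/2}/C.$$

If $\hat\beta_\lambda=0$, it follows that $\|\log\hat f-\log\tilde f\|_\infty\ge h^{s'}/C$. Since $\tilde f\ge1/4$, the claim holds. If $\hat\beta_\lambda\ne0$, then (11) gives $|\hat\alpha_\lambda-\tilde\alpha_\lambda|\ge w_\lambda/2$. So $\|\hat f-\tilde f\|_\infty\ge h^{-d/2}\sqrt\ell/C$, which is again of order $h^{s'}$. ∎

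**Proof of Lemma 13:**

Put $\bar\sigma_j=\sqrt{2^{jd}\ell}$. The $L^r$ norm of the $j$-th term is at most each of

$$\bar\sigma_j,\qquad\bar\sigma_j^{1-p/r}2^{-jsp/r},\qquad2^{-j(s_\infty+(s-s_\infty)p/r)}.$$

Define $j'\le j''$ by $2^{-j'}=\ell^{1/(2s+d)}$ and $2^{-j''}=\ell^{1/(2s_\infty+d)}$. Use the three bounds for $j\le j'$, for $j'<j\le j''$ and for $j>j''$ respectively. Each is geometric in $j$, and the values at $j'$ and $j''$ are the two powers of $\ell$ in (9). This proves the claim unless the middle bound is constant in $j$, that is, unless $r=p(1+2s/d)<\infty$.

In that case let $G=\max_{j'<j\le j''}g_j^p\bar\sigma_j^{r-p}$. Then $\int G\le C\ell^{\nu r}\log n$. The middle part of the sum is at most

$$\sum_j\min\big(\bar\sigma_j,\,(G\bar\sigma_j^{p-r})^{1/p}\big)\le CG^{1/r},$$

which gives the stated factor. ∎

**Proof of Theorem 4:**

Take $\rho=1$, $m=e^{-H}$, $s<t<N$, and $u\in(1,2]$ with $d(1-1/u)<s$. On the event of Lemma 9, Theorem 1 applies at every $x$, with $\sigma_*\le C\sqrt\ell$. In particular $\log\hat f$ is bounded, so the errors for the density and its logarithm are comparable. As $\omega_j\le C$, we may replace $\sigma_j$ by $\sqrt{2^{jd}\ell}$ at all levels in (7) and (8).

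Now view $\Omega_j$ and $\omega_j$ as functions of $x$. If $v_i$ is the part of level $i$ of a function $v$, then

$$\|\Omega_j(v_i)\|_p\le C\|v\|_{s,p}\,2^{-is}\times\begin{cases}2^{-(j-i)N},&i\le j,\\ 2^{(i-j)d(1/p-1/u)_+},&i>j.\end{cases}$$

The first line follows from Taylor's formula and (W1). For the second, use

$$\Omega_j(v_i)\le C2^{id/2}\Big(2^{(j-i)d}\sum_{|\lambda|=i,\ S_\lambda\cap Q_j\ne\emptyset}|v_\lambda|^u\Big)^{1/u},$$

compare the $l^u$ and $l^p$ norms of these $O(2^{(i-j)d})$ terms, and integrate in $x$. Summing over $i$ gives

$$\|\omega_j(v)\|_p\le C(1+\|v\|_{s,p})2^{-js}.\tag{26}$$

We also have $\|\omega_j\|_\infty\le C2^{-js_\infty}$. If $s_\infty=0$ this follows from boundedness. Otherwise it follows from the same computation with $p=\infty$, since $\|v\|_{s_\infty,\infty}\le\|v\|_{s,p}$. Lemma 13 and (8) now give the rate.

For (7), apply Lemma 13 to $\omega_j^{1+\theta}$, with parameters $(1+\theta)s$, $(1+\theta)s_\infty$ and $p/(1+\theta)$. The first entry of (9) increases strictly, and $(s-s_\infty)p/r$ is unchanged. If $s_\infty>0$, the second entry therefore either increases strictly or stays at least $1/2>\nu$. If $s_\infty=0$ and $r<p(1+2s/d)$, it already exceeds $\nu$. In both cases the new exponent exceeds $\nu$, and any $\nu'$ strictly between them works. ∎

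**Proof of Theorem 5:**

Put $\xi_\lambda=Y_\lambda-\alpha_\lambda$, and consider a modified level $j$. A signed sum of $k$ wavelets of this level has variance at most $k\|f_0\|_\infty$ and supremum at most $C2^{jd/2}$. There are at most $(2en_j/k)^k$ such sums. Bernstein's inequality and a union bound give, with probability at least $1-n^{-2}$,

$$|\xi_j|_{(k)}\le\tau_{j,k}\qquad\text{for all modified }j\text{ and all }k.$$

We work on this event and on that of Lemma 9 for (3).

*A compatible density.* Let $\zeta_\lambda=\operatorname{sign}(\xi_\lambda)(|\xi_\lambda|-w_\lambda/2)_+$ at the modified levels, and $f_1=f_0+\sum\zeta_\lambda\psi_\lambda$. Then $\|f_1-f_0\|_\infty\le C/\sqrt{\log n}$. So $f_1$ is a density with bounded logarithm. It is compatible by construction, and all weights are at most $C\sqrt\ell$.

The vector $\zeta_j$ has fewer than $\hat k=\hat k_j$ nonzero entries, and $|\zeta_j|_{(k)}\le\tau_{j,k}$. If $\hat k>1$, then

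$$|\alpha_j|_{(\hat k)}\ge|Y_j|_{(2\hat k)}-|\xi_j|_{(\hat k)}\ge\tau_{j,\hat k}.$$

Since $\tau_{j,1}\le C\sqrt{\log n}\,\tau_{j,\hat k}$, we get $\|\zeta_j\|_{l^p}\le C\sqrt{\log n}\,\|\alpha_j\|_{l^p}$.

Lemma 12(iii), (25) and (26) give $\|G\circ v\|_{s,p}\le C(1+\|v\|_{s,p})$ for bounded $v$ and smooth $G$. Applying this to the exponential and then to the logarithm yields

$$\|f_0\|_{s,p}\le C,\qquad\|\log f_1\|_{s,p}\le C\sqrt{\log n}.$$

The proof of Theorem 4 uses only compatibility and the size of the weights, and (26) is linear in the norm. Applied to $f_1$, it gives

$$\|\hat f-\tilde f\|_r\le C\ell^{\nu'}\log n=o(n^{-s/(2s+d)}).$$

*The error of $\tilde f$.* Let $e_j$ be the part of level $j$ of $\tilde f-f_0$. At a modified level,

$$|\tilde\alpha_\lambda-\alpha_\lambda|\le2|\zeta_\lambda|+\min(|\alpha_\lambda|,3\tau_{j,\hat k}).\tag{27}$$

For $\hat k<k\le n_j/3$, maximality of $\hat k$ gives $|\alpha_j|_{(3k)}\le|Y_j|_{(2k)}+|\xi_j|_{(k)}\le3\tau_{j,k}$. So, for $\max(r,2)<q<\infty$, the $l^q$ norm of (27) is at most $C\|(\tau_{j,k})_k\|_{l^q}$. This implies

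$$\|e_j\|_q\le C\sqrt{2^{jd}/n}\,\big(1+2^{-jd/q}\sqrt{\log n}\big).\tag{28}$$

The levels with $2^j\le n^{1/(2s+d)}$ therefore contribute at most $Cn^{-s/(2s+d)}$.

At the higher modified levels, $\log n_j\asymp\log n$. Hence $\tau_{j,k}^2\asymp n^{-1}\log(en_j/k)$ and $\sum_{k\le\hat k}\tau_{j,k}^p\le C\hat k\,\tau_{j,\hat k}^p$. Thus $\|\zeta_j\|_{l^p}\le C\|\alpha_j\|_{l^p}$, and (27) gives $\|e_j\|_p\le C2^{-js}$. Interpolating with (28),

$$\|e_j\|_r\le C2^{-jsa}(2^{jd}/n)^{(1-a)/2},\qquad\frac1r=\frac ap+\frac{1-a}q.$$

As $q\to\infty$, $a\to p/r$. Since $r<p(1+2s/d)$, we can fix $q$ so that this bound decreases geometrically in $j$. Its sum is then at most $Cn^{-s/(2s+d)}$.

Finally, at all levels with $2^{jd}>n/\log^2n$, we have $|\tilde\alpha_\lambda-\alpha_\lambda|\le\min(|\alpha_\lambda|,C\sqrt\ell)$. So

$$\|e_j\|_r\le C2^{-jsp/r}(2^{jd}\ell)^{(1-p/r)/2}.$$

This bound also decreases geometrically, and its first term is smaller than $n^{-s/(2s+d)}$ by a power of $n$. ∎
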